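# The Largest Interaction Term in Bregman Matrix Risk Premia

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mean-divergence model of Nock, Magdalou, Briys and Nielsen, the risk premium is proportional to a Bregman divergence between symmetric matrices $\mathbf L\preceq\mathbf N$. This divergence splits into a separable term, fixed by the two spectra, and an interaction term. Allowing semidefinite allocations, we compute the exact maximum of the interaction term for prescribed spectra in two situations. In the first, the generator $\psi$ is such that $(x-c)\psi'(x)$ is convex between a lower bound $c$ of the spectra and their largest point. In the second, the spectra interlace and $\psi$ is any convex differentiable generator. One explicit pair, independent of $\psi$, attains the maximum in both. In every dimension at least three, the convexity condition is also necessary for this pair to be optimal for all spectra. As a consequence, among the subspaces on which a symmetric matrix has prescribed Ritz values, a single one minimizes the compressed trace of every convex function of that matrix.

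## 1 Introduction

Two portfolios may look the same through their eigenvalues and still carry different risks. This feature sets the mean-divergence model of Nock, Magdalou, Briys and Nielsen [13] apart from its vector counterpart. An investor with risk aversion $a>0$ holds an allocation matrix $\mathbf A$ on a market with natural parameter $\boldsymbol\Theta$, and pays the premium $a^{-1}D_\psi(\mathbf L\|\mathbf N)$. Here $\mathbf N=\boldsymbol\Theta$, $\mathbf L=\boldsymbol\Theta-a\mathbf A$, and $D_\psi$ is a Bregman matrix divergence. If $\boldsymbol\lambda$ and $\boldsymbol\nu$ are the sorted spectra of $\mathbf L$ and $\mathbf N$, then

$$D_\psi(\mathbf L\|\mathbf N)=\sum_{i=1}^d D_\psi(\lambda_i\|\nu_i)+\Lambda_\psi(\mathbf L,\mathbf N).\tag{1}$$

The sum is the *separable term*, and $\Lambda_\psi$ is the *interaction term*. Theorem 3 of [13] expresses the latter through a doubly stochastic matrix of eigenvector overlaps. Theorem 4 of [13] estimates that matrix when second-order variations of the eigensystem are neglected.

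We ask how far this analysis can be pushed: given the spectra, what is the best bound on the interaction term, without approximation? The difficulty is that allocations are positive. The eigenvectors can only be rotated as long as $\mathbf L\preceq\mathbf N$, and the worst case is in general not a commuting pair.

Our first contribution is an example with a matching upper bound. We stack the intervals $(\lambda_i,\nu_i)$, cut the stack into horizontal layers, and realize each layer by a rank-one allocation. We call the direct sum the *layered pair*. It maximizes the interaction term whenever $(x-c)\psi'(x)$ is convex on $[c,\nu_1]$ for some $c\le\lambda_d$ (Theorem 1). On positive spectra, this covers every generator in Table 15.1 of [13] except the dual bit entropy.

Our second contribution removes the condition on $\psi$ for interlacing spectra, where a rank-one allocation is the worst case for all generators at once (Theorem 2). The spectra interlace as soon as the operator norm of $a\mathbf A$ is at most the least difference between consecutive eigenvalues of $\boldsymbol\Theta$.

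Our third contribution shows that, for unrestricted spectra, the condition cannot be weakened (Theorem 3). For a $C^3$ generator on $(0,\infty)$ and any $d\ge3$, the layered pair is always optimal if and only if $x^2\psi''(x)$ is nondecreasing. The logdet divergence lies exactly on this threshold.

Earlier work on prescribed spectra mostly lets the eigenvectors move freely. Commuting pairs are then extremal, for the relative entropy [15] and for maximal quantum $f$-divergences [12]. The recent inequality of Kumar and Meka [8] uses different data, namely the eigensystems of the two summands of $\mathbf L$.

Under the constraint $\mathbf L\preceq\mathbf N$, the closest result we know describes the dominance-maximal constituent of a skew Schur function (see [11]). Through the solution of Horn's problem [3], it says that the spectrum of $\mathbf N-\mathbf L$ is majorized by the lengths of our layers, which settles $\psi(x)=x^2$. Its multiplicative analogue handles logdet, and Löwner's integral representation [10] then reaches the generators with operator monotone derivative. Theorems 1 and 2 need no operator monotonicity, and the majorization itself is the constant-weight case of Corollary 2. To our knowledge, Theorems 1–3 are new.

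Several ingredients are classical: the spectral shift function and its matrix-valued setting [4, 7], the inverse problem for rank-one updates [5, 10], and the greedy evaluation of the Lovász extension [2, 9]. We connect them by a flow that moves one eigenvalue of $\mathbf L$, possibly multiple, while preserving the other eigenvalues and the order between the matrices. Moving one eigenvalue at a time is a familiar device in inverse spectral theory [14].

Section 2 builds the layered pair and Sect. 3 constructs the flow. The three theorems are proved in Sect. 4. Section 5 discusses consequences, and Sect. 6 concludes.

## 2 Bregman Matrix Divergences of Ordered Pairs

Bold capitals denote real matrices and blackboard letters denote sets of reals. An *ordered pair* $(\mathbf L,\mathbf N)$ consists of symmetric $d\times d$ matrices with $\mathbf N-\mathbf L$ positive semidefinite. Eigenvalues are listed in nonincreasing order. We call such lists $(\boldsymbol\lambda,\boldsymbol\nu)$ *admissible* if $\lambda_i\le\nu_i$ for all $i$. By Weyl's monotonicity theorem, these are exactly the spectra of ordered pairs.

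Allocations are positive definite in [13]. Replacing $\mathbf L$ by $\mathbf L-\varepsilon\mathbf I$ puts any of our examples in that setting, with an arbitrarily small change in the spectra and the premium.

A *generator* is a convex differentiable function on an open interval containing the spectra. For any function $g$, let

$$T_g(\mathbf L,\mathbf N)\doteq\operatorname{Tr}\big((\mathbf N-\mathbf L)\,g(\mathbf N)\big).$$

Then $D_\psi(\mathbf L\|\mathbf N)=\sum_i\psi(\lambda_i)-\sum_i\psi(\nu_i)+T_{\psi'}(\mathbf L,\mathbf N)$, and

$$\Lambda_\psi(\mathbf L,\mathbf N)=T_{\psi'}(\mathbf L,\mathbf N)-\sum_i(\nu_i-\lambda_i)\psi'(\nu_i).\tag{2}$$

The trace inequality $\operatorname{Tr}(\mathbf L\psi'(\mathbf N))\le\sum_i\lambda_i\psi'(\nu_i)$ [1] gives $\Lambda_\psi\ge0$, with equality for the sorted diagonal pair. Our task is to maximize $T_{\psi'}$.

We identify sets, and step functions, that differ at finitely many points. The *spectral shift function* of the pair is $\xi\doteq\sum_i 1_{(\lambda_i,\nu_i)}$. For large $|z|$,

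$$\frac{\det(z\mathbf I-\mathbf L)}{\det(z\mathbf I-\mathbf N)}=\exp\int\frac{\xi(t)}{z-t}\,dt.\tag{3}$$

The order of this rational function at a real point equals the jump of $\xi$ there. The *layers* of $\xi$ are the sets $\mathbb E_k\doteq\{\xi\ge k\}$, for $k\ge1$.

A *step set* is a finite union of bounded intervals. Write it as $\mathbb E=\bigcup_j(u_j,v_j)$, with nonempty intervals whose closures are disjoint, and define

$$\gamma_{\mathbb E}(z)\doteq\prod_j\frac{z-u_j}{z-v_j}=1+\sum_j\frac{w_j}{z-v_j},\qquad w_j=(v_j-u_j)\prod_{i\ne j}\frac{v_j-u_i}{v_j-v_i}>0.\tag{4}$$

We have $\gamma_{\mathbb E}(z)=\exp\int_{\mathbb E}(z-t)^{-1}dt$ for large $|z|$, and so $\sum_jw_j$ is the length $|\mathbb E|$. Put

$$J_g(\mathbb E)\doteq\sum_jw_j\,g(v_j),\qquad \widehat J_g(\xi)\doteq\sum_{k\ge1}J_g(\mathbb E_k).\tag{5}$$

**Lemma 1.** *For all admissible spectra, there is an ordered pair with these spectra such that $T_g=\widehat J_g(\xi)$ for every $g$. Its difference $\mathbf N-\mathbf L$ has rank $\max\xi$.*

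*Proof.* Given a step set $\mathbb E$, let $\mathbf N_{\mathbb E}\doteq\operatorname{diag}(v_j)$ and $\mathbf L_{\mathbb E}\doteq\mathbf N_{\mathbb E}-\boldsymbol y\boldsymbol y^\top$, where $y_j=\sqrt{w_j}$. By (4), the characteristic polynomial of $\mathbf L_{\mathbb E}$ is $\prod_j(z-u_j)$. Also, $T_g(\mathbf L_{\mathbb E},\mathbf N_{\mathbb E})=J_g(\mathbb E)$.

Take the direct sum of these pairs over the layers. The left endpoints of the layers are the upward jumps of $\xi$, and the right endpoints are its downward jumps, counted with multiplicity. By (3), they are what remains of $\boldsymbol\lambda$ and $\boldsymbol\nu$ once common entries are cancelled. Append a $1\times1$ block $(x,x)$ for each cancelled entry $x$. These blocks contribute nothing to $T_g$. □

This is the *layered pair*.

We write $\oint$ for $(2\pi i)^{-1}$ times the integral over a large circle. If $g$ is a polynomial, then $J_g(\mathbb E)=\oint g\gamma_{\mathbb E}\,dz$. In particular, $J_g(\mathbb E)$ is then continuous in $1_{\mathbb E}\in L^1$, for subsets of a fixed bounded interval. We also set

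$$\omega_{\mathbb E}(s)\doteq\oint\frac{g(z)\gamma_{\mathbb E}(z)}{z-s}\,dz,$$

which is the marginal value, for $J_g$, of length placed at $s$. The next lemma says that it grows with the set.

**Lemma 2.** *Let $g$ be a polynomial such that $f(x)\doteq(x-c)g(x)$ is convex on $[c,b]$. If $\mathbb F\subseteq\mathbb S\subseteq[c,b]$ are step sets and $s\in[c,b]$, then $\omega_{\mathbb F}(s)\le\omega_{\mathbb S}(s)$.*

*Proof.* It suffices to treat a disjoint union $\mathbb S=\mathbb F\cup(u,v)$. Then $\gamma_{\mathbb S}-\gamma_{\mathbb F}=(v-u)\gamma_{\mathbb F}/(z-v)$, so

$$\omega_{\mathbb S}(s)-\omega_{\mathbb F}(s)=(v-u)\oint\frac{f(z)}{(z-v)(z-s)}\cdot\frac{\gamma_{\mathbb F}(z)}{z-c}\,dz.$$

With the endpoints and weights of $\mathbb F$,

$$\frac{\gamma_{\mathbb F}(z)}{z-c}=\frac{\gamma_{\mathbb F}(c)}{z-c}+\sum_j\frac{w_j}{v_j-c}\cdot\frac1{z-v_j},$$

and all the coefficients are nonnegative. The integral is therefore a nonnegative combination of the second divided differences $f[c,v,s]$ and $f[v_j,v,s]$. These are nonnegative by convexity. □

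## 3 Erasing the Spectral Shift

We shall deform an arbitrary pair until its spectral shift vanishes, and control the change in $T_g$ along the way. The deformation may enlarge the matrices, so it is easier to describe on their resolvents.

A *system* is an $r\times r$ matrix function

$$\mathbf G(z)=\mathbf I+\sum_{x\in\mathbb X}\frac{\mathbf M_x}{z-x},$$

where $\mathbb X\subset\mathbb R$ is finite and each residue $\mathbf M_x$ is symmetric positive semidefinite, possibly zero. On any real interval avoiding $\mathbb X$, a system is nonincreasing for the order $\preceq$. We put

$$T_g(\mathbf G)\doteq\sum_xg(x)\operatorname{Tr}\mathbf M_x,$$

which equals $\oint g\operatorname{Tr}\mathbf G\,dz$ when $g$ is a polynomial.

An ordered pair with $\mathbf N-\mathbf L=\mathbf K\mathbf K^\top$ gives the system $\mathbf I+\mathbf K^\top(z\mathbf I-\mathbf N)^{-1}\mathbf K$, with the same $T_g$. Every system arises this way: take $\mathbf N=\bigoplus_xx\mathbf I_r$, and let $\mathbf K$ be the block column of the $\mathbf M_x^{1/2}$. Since $\det\mathbf G$ is the left-hand side of (3), the function $\xi$ depends only on $\mathbf G$. The following facts are standard.

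**Lemma 3.** *Let $\mathbf G$ be a system with spectral shift $\xi$.*

*(a) If $s\notin\mathbb X$ and $\xi$ does not jump at $s$, then $\mathbf G(s)$ is invertible and has exactly $\xi(s)$ negative eigenvalues. In particular, if $r=1$, then $\mathbf G=\gamma_{\mathbb F}$ with $\mathbb F=\{\mathbf G<0\}$.*

*(b) We have $\sum_x\operatorname{Tr}\mathbf M_x=\int\xi$. Moreover, $\mathbf M_x=0$ whenever $\xi$ vanishes immediately to the left of $x$.*

*(c) For a fixed $r$ and a fixed number of poles, which may merge, $\xi\in L^1$ depends continuously on the poles and residues.*

*Proof.* Invertibility follows from (3). Let $n_-$ count negative eigenvalues. Taking the two Schur complements of

$$\begin{pmatrix}\mathbf N-s\mathbf I&\mathbf K\\ \mathbf K^\top&\mathbf I\end{pmatrix}$$

gives $n_-(\mathbf L-s\mathbf I)=n_-(\mathbf N-s\mathbf I)+n_-(\mathbf G(s))$, which proves (a).

For (b), compare the coefficients of $1/z$ in (3). If $\mathbf M_x\ne0$, then $\mathbf G(s)$ has a negative eigenvalue for $s$ slightly smaller than $x$, and (a) applies.

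Part (c) follows from the continuity of the eigenvalues in the realization above. □

**Lemma 4.** *Suppose that $[s_0,s_1)$ avoids $\mathbb X$, that $\xi$ vanishes immediately to the left of $s_0$, and that $\xi=m\ge1$ on $(s_0,s_1)$. Then there are systems $\mathbf G_s$, $s\in[s_0,s_1)$, with poles in $\mathbb X$ and $\mathbf G_{s_0}=\mathbf G$, and orthogonal projections $\boldsymbol\Pi=\boldsymbol\Pi(s)$ of rank $m$, such that*

$$\frac{d\mathbf M_x}{ds}=\frac{\boldsymbol\Pi\mathbf M_x+\mathbf M_x\boldsymbol\Pi}{2(s-x)},\tag{6}$$

$$\frac{\partial\mathbf G_s(z)}{\partial s}=-\frac{\boldsymbol\Pi\mathbf G_s(z)+\mathbf G_s(z)\boldsymbol\Pi}{2(z-s)}.\tag{7}$$

*The spectral shift of $\mathbf G_s$ is $\xi-m1_{(s_0,s)}$.*

*Proof.* We use twice that the nullity of an analytic matrix function at a point is at most the order of the zero of its determinant there.

By Lemma 3(a) on both sides of $s_0$, the matrix $\mathbf G(s_0)$ is positive semidefinite with nullity at least $m$. Its nullity is exactly $m$, because $\det\mathbf G$ has a zero of order $m$ at $s_0$.

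Let $\boldsymbol\Gamma\doteq\mathbf I+\sum_x\mathbf M_x/(s-x)$, and let $\boldsymbol\Pi$ be its spectral projection for the $m$ smallest eigenvalues. The right-hand side of (6) is smooth on the open set where these eigenvalues are separated from the others. Hence (6) has a local solution. It has the form $\mathbf M_x(s)=\mathbf U_x\mathbf M_x(s_0)\mathbf U_x^\top$, where

$$\mathbf U_x'=\frac{\boldsymbol\Pi\mathbf U_x}{2(s-x)},\qquad\mathbf U_x(s_0)=\mathbf I.$$

So the residues remain positive semidefinite.

With $\mathbf R\doteq\sum_x\mathbf M_x/(s-x)^2$, we have

$$\boldsymbol\Gamma'=\tfrac12(\boldsymbol\Pi\mathbf R+\mathbf R\boldsymbol\Pi)-\mathbf R,\qquad\text{hence}\qquad\boldsymbol\Pi\boldsymbol\Gamma'\boldsymbol\Pi=0.$$

Relative to $\boldsymbol\Pi$, the matrix $\boldsymbol\Gamma$ is block diagonal and $\boldsymbol\Pi'$ is block off-diagonal. It follows that $\operatorname{Tr}(\boldsymbol\Pi\boldsymbol\Gamma^2)$ has derivative zero. It vanishes initially, so $\boldsymbol\Pi\boldsymbol\Gamma=\boldsymbol\Gamma\boldsymbol\Pi=0$ throughout.

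Equation (7) now follows from (6) and the identity

$$\sum_x\frac{\mathbf M_x}{(s-x)(z-x)}=\frac{\boldsymbol\Gamma-\mathbf G_s(z)}{z-s}.$$

For large $|z|$, it gives $\partial_s\log\det\mathbf G_s(z)=-m/(z-s)$. Therefore

$$\det\mathbf G_s(z)=\left(\frac{z-s}{z-s_0}\right)^m\det\mathbf G(z),\tag{8}$$

which identifies the spectral shift.

Suppose that the maximal solution ends at some $s^*<s_1$. By (6), the residues and their derivatives are bounded, so the residues have limits at $s^*$. The $m$ smallest eigenvalues of the limiting $\boldsymbol\Gamma$ are zero. By (8), its nullity is at most $m$, so its other eigenvalues are positive. The solution therefore extends past $s^*$, a contradiction. □

We say that a system *lives on* $\mathbb X$ if this set contains its poles and all the jumps of $\xi$. A *cell* is an open interval between consecutive points of $\mathbb X$. The next lemma erases any cell, including one that is not preceded by an interval where $\xi=0$.

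**Lemma 5.** *Let $\mathbf G$ live on $\mathbb X$, and let $\xi=m\ge1$ on the cell $(p,q)$. There is a system $\widetilde{\mathbf G}$ living on $\mathbb X$, with spectral shift $\xi-m1_{(p,q)}$ and residues $\widetilde{\mathbf M}_x$, that has the following properties.*

*(i) For every $x\in\mathbb X$ with $x<p$,*

$$\operatorname{Tr}\mathbf M_x\ge\frac{p-x}{q-x}\operatorname{Tr}\widetilde{\mathbf M}_x.$$

*(ii) Let $c<\min\mathbb X$, and let $g$ be a polynomial with $(x-c)g(x)$ convex on $[c,\max\mathbb X]$. With $\mathbb S\doteq\{\xi\ge1\}$,*

$$T_g(\mathbf G)-T_g(\widetilde{\mathbf G})\le m\big[J_g(\mathbb S)-J_g(\mathbb S\setminus(p,q))\big].$$

*Proof.* We first open a short gap in $\xi$. Fix $0<\delta<(q-p)/4$, and put $p'=p+\delta$ and $q'=q-\delta$. For $0<\varepsilon<\delta$, let $s_0=p'+\varepsilon$. Let $\mathbf B\succeq0$ be the negative part of $\mathbf G(s_0)$, which has rank $m$, and define

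$$\mathbf G^\delta(z)\doteq\mathbf G(z)+\frac{\varepsilon\mathbf B}{z-p'}.$$

Choose $\varepsilon$ so small that $\|\varepsilon\mathbf B\|\le\delta$ and $\mathbf G^\delta(q')$ has exactly $m$ negative eigenvalues.

The matrix $\mathbf G^\delta(s_0)=\mathbf G(s_0)+\mathbf B$ is positive semidefinite, and its kernel is the range of $\mathbf B$. For $s_0<s<q$,

$$\mathbf G^\delta(s)\preceq\mathbf G^\delta(s_0)-\Big(1-\frac{\varepsilon}{s-p'}\Big)\mathbf B,$$

which is negative definite on that range. Since $\mathbf G^\delta$ is nonincreasing on $(p',q)$, its spectral shift $\xi^\delta$ equals $0$ on $(p',s_0)$ and $m$ on $(s_0,q')$.

Apply Lemma 4 to $\mathbf G^\delta$ and stop the flow $\mathbf G_s$ at $s_*=q-2\delta$. Call the result $\widetilde{\mathbf G}^\delta$. As $\delta\to0$, Lemma 3(c) gives $\xi^\delta\to\xi$ in $L^1$. By Lemma 3(b), the residues of $\widetilde{\mathbf G}^\delta$ stay bounded. Along a subsequence they converge, while the pole $p'$ tends to $p$. The limit is a system $\widetilde{\mathbf G}$ with poles in $\mathbb X$. By Lemma 3(c), its spectral shift is $\xi-m1_{(p,q)}$.

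For $x<p$, equation (6) gives $(\operatorname{Tr}\mathbf M_x)'\le\operatorname{Tr}\mathbf M_x/(s-x)$. The flow thus multiplies $\operatorname{Tr}\mathbf M_x$ by at most $(s_*-x)/(s_0-x)\le(q-x)/(p-x)$. This proves (i).

For (ii), note that $\mathbf G(c)\succ0$. For small $\delta$ we therefore have $\mathbf G^\delta\succ0$ on $(-\infty,c]$, and so $\mathbb S^\delta\doteq\{\xi^\delta\ge1\}$ lies in $[c,\max\mathbb X]$. The spectral shift of $\mathbf G_s$ is positive exactly on $\mathbb S_s\doteq\mathbb S^\delta\setminus(s_0,s)$. Since $\gamma_{\mathbb S_s}=\gamma_{\mathbb S^\delta}\cdot(z-s)/(z-s_0)$,

$$-\frac{d}{ds}J_g(\mathbb S_s)=\omega_{\mathbb S_s}(s).\tag{9}$$

Fix $s$ and an orthonormal basis $\boldsymbol e_1,\dots,\boldsymbol e_m$ of the range of $\boldsymbol\Pi(s)$. Each $\boldsymbol e_j^\top\mathbf G_s\boldsymbol e_j$ is a scalar system. By Lemma 3(a), it equals $\gamma_{\mathbb F_j}$, where $\mathbb F_j$ is the set on which it is negative. Outside $\mathbb S_s$ and finitely many points, $\mathbf G_s$ is positive definite, so $\mathbb F_j\subseteq\mathbb S_s$. By (7) and Lemma 2,

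$$-\frac{d}{ds}T_g(\mathbf G_s)=\oint\frac{g(z)\operatorname{Tr}(\boldsymbol\Pi\mathbf G_s(z))}{z-s}\,dz=\sum_{j=1}^m\omega_{\mathbb F_j}(s)\le m\,\omega_{\mathbb S_s}(s).$$

Integrating and using (9), we obtain

$$T_g(\mathbf G^\delta)-T_g(\widetilde{\mathbf G}^\delta)\le m\big[J_g(\mathbb S^\delta)-J_g(\mathbb S^\delta\setminus(s_0,s_*))\big].$$

Finally, $|\mathbb S^\delta\triangle\mathbb S|\le\|\xi^\delta-\xi\|_1\to0$. Passing to the limit along the subsequence proves (ii). □

## 4 The Largest Interaction Term

Both upper bounds come from Lemma 5. They differ in the order in which the cells are erased.

**Theorem 1.** *Let $(\boldsymbol\lambda,\boldsymbol\nu)$ be admissible. Suppose that $(x-c)g(x)$ is convex on $[c,\nu_1]$ for some $c\le\lambda_d$. Then every ordered pair with these spectra satisfies*

$$\operatorname{Tr}\big((\mathbf N-\mathbf L)\,g(\mathbf N)\big)\le\sum_{k\ge1}J_g(\mathbb E_k),\tag{10}$$

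*with equality for the layered pair. In particular, if $g=\psi'$ for a generator $\psi$, then*

$$\max\Lambda_\psi=\sum_{k\ge1}J_{\psi'}(\mathbb E_k)-\sum_{i=1}^d(\nu_i-\lambda_i)\psi'(\nu_i).\tag{11}$$

*Proof.* By Lemma 1 and (2), only (10) needs proof. Let $\mathbb X$ consist of the entries of $\boldsymbol\lambda$ and $\boldsymbol\nu$, so that the system of the pair lives on $\mathbb X$.

Assume first that $c<\lambda_d$ and that $g$ is a polynomial. We prove $T_g(\mathbf G)\le\widehat J_g(\xi)$ for all systems living on $\mathbb X$, by induction on the number of cells where $\xi\ne0$. If there are none, both sides vanish by Lemma 3(b).

Otherwise, let $m$ be the *smallest positive* value of $\xi$, and erase a cell $(p,q)$ on which it is attained. The first $m$ layers all equal $\mathbb S=\{\xi\ge1\}$, and the others avoid $(p,q)$. The new spectral shift $\tilde\xi$ therefore satisfies

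$$\widehat J_g(\xi)-\widehat J_g(\tilde\xi)=m\big[J_g(\mathbb S)-J_g(\mathbb S\setminus(p,q))\big].$$

By Lemma 5(ii) and the induction hypothesis,

$$T_g(\mathbf G)-\widehat J_g(\xi)\le T_g(\widetilde{\mathbf G})-\widehat J_g(\tilde\xi)\le0.$$

In the general case we may assume $\xi\ne0$. By Lemma 3(b), both sides of (10) are fixed linear combinations of the values of $g$ on $\mathbb X\setminus\{\lambda_d\}$. Let $f$ be the piecewise affine interpolant of $(x-c)g(x)$ on $\mathbb X\cup\{c\}$, with its outer pieces extended to $\mathbb R$. It is convex, and $f(c)=0$.

For $c'<c$, the Bernstein polynomials of $f-f(c')$ on $[c',\nu_1]$ are convex there, vanish at $c'$, and converge uniformly. Dividing them by $x-c'$ gives polynomials covered by the first case. Hence (10) holds for the function $(f(x)-f(c'))/(x-c')$. As $c'\uparrow c$, this function tends to $g$ on $\mathbb X\setminus\{\lambda_d\}$. □

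In the language of [2, 9], Lemma 2 says that $J_g$ is supermodular. Theorem 1 then says that the matrix maximum is its Lovász extension, evaluated at the spectral shift function.

**Theorem 2.** *Let $(\boldsymbol\lambda,\boldsymbol\nu)$ be admissible, and suppose that the nonzero values of $\xi$ never decrease from left to right. Then (10) holds for every nondecreasing $g$, and (11) holds for every generator. In particular, if $\nu_1\ge\lambda_1\ge\nu_2\ge\dots\ge\nu_d\ge\lambda_d$ and the $\nu_i$ are distinct, then*

$$\max\Lambda_\psi=\sum_{i=1}^d(\nu_i-\lambda_i)\left(\prod_{j\ne i}\frac{\nu_i-\lambda_j}{\nu_i-\nu_j}-1\right)\psi'(\nu_i),\tag{12}$$

*and one allocation of rank at most one attains this maximum for all generators.*

*Proof.* Take $\mathbb X$ as before. We show that $T_h(\mathbf G)\ge\widehat J_h(\xi)$ for every nonincreasing $h$ and every system living on $\mathbb X$ whose spectral shift satisfies the hypothesis. We again use induction on the number of cells where $\xi\ne0$, with the same base case.

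Let $(p,q)$ be the *rightmost* such cell. By hypothesis, it belongs to every nonempty layer. Since $T_1(\mathbf G)=\int\xi=\widehat J_1(\xi)$, we may subtract a constant and assume $h(q)=0$. By Lemma 3(b), there is no nonzero residue to the right of $q$. So $h\ge0$ at all points that contribute to $T_h(\mathbf G)$. Define

$$\tilde h(x)\doteq\begin{cases}h(x)\,\dfrac{p-x}{q-x},&x<p,\\[2mm]0,&x\ge p.\end{cases}$$

This function is nonincreasing, because for $x<p$ it is a product of two nonnegative nonincreasing functions.

Erase $(p,q)$. The new spectral shift $\tilde\xi$ still satisfies the hypothesis, so Lemma 5(i) and induction give

$$T_h(\mathbf G)\ge T_{\tilde h}(\widetilde{\mathbf G})\ge\widehat J_{\tilde h}(\tilde\xi).$$

For each nonempty layer, $\gamma_{\mathbb E_k}=\gamma_{\mathbb E_k\setminus(p,q)}\cdot(z-p)/(z-q)$. The last factor multiplies the residue at each $x<p$ by $(p-x)/(q-x)$. The only other pole of $\gamma_{\mathbb E_k}$ is $q$, where $h$ vanishes. Hence $J_h(\mathbb E_k)=J_{\tilde h}(\mathbb E_k\setminus(p,q))$, and summing over $k$ completes the induction.

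Taking $h=-g$ proves (10). For interlacing spectra we have $\xi\le1$, so there is at most one layer. Its weights are the residues of (3), which gives (12). □

For general spectra, some condition on the generator is needed, and that of Theorem 1 is exactly the right one.

**Theorem 3.** *Let $\psi$ be a generator on an open interval $\mathbb I$, and let $d\ge3$. The following are equivalent.*

*(a) For all admissible spectra in $\mathbb I^d$, the layered pair maximizes $\Lambda_\psi$.*

*(b) For every $c\in\mathbb I$, the function $(x-c)\psi'(x)$ is convex on $\mathbb I\cap[c,\infty)$.*

*If $\psi$ is $C^3$ and $\alpha\doteq\inf\mathbb I$ is finite, (b) says that $(x-\alpha)^2\psi''(x)$ is nondecreasing. If $\psi$ is $C^3$ and $\alpha=-\infty$, it says that $\psi''$ is nondecreasing.*

*Proof.* Theorem 1 with $c=\lambda_d$ shows that (b) implies (a).

Conversely, take $c<y<y'<u<v$ in $\mathbb I$, and consider

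$$\boldsymbol\nu=(v,y',y),\qquad\boldsymbol\lambda=(u,c,c).$$

The layers are $(c,y')\cup(u,v)$ and $(c,y)$. The rank-one construction of Lemma 1, applied instead to the sets $(c,y')$ and $(c,y)\cup(u,v)$, gives a competitor with the same spectra.

Put $f(x)=(x-c)\psi'(x)$. By (4), for $t\in\{y,y'\}$,

$$J_{\psi'}\big((c,t)\big)=f(t),\qquad J_{\psi'}\big((c,t)\cup(u,v)\big)=f(t)+(v-u)f[t,v].$$

The value of the layered pair minus that of its competitor is therefore

$$(v-u)\big(f[y',v]-f[y,v]\big)=(v-u)(y'-y)\,f[y,y',v].$$

Appending blocks $(x,x)$ gives the same difference in every dimension $d>3$. Thus (a) forces all these second divided differences to be nonnegative. As $f$ is continuous, (b) follows.

For $\psi\in C^3$, condition (b) reads $(x-c)\psi'''(x)+2\psi''(x)\ge0$ for $\alpha<c\le x$. This expression is affine in $c$ and nonnegative at $c=x$. So it suffices to test it as $c\downarrow\alpha$, which gives the last two assertions. □

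**Table 1.** The criterion of Theorem 3 for the generators of [13].

| $\psi$ | Interval | Must be nondecreasing | Layered pair always optimal |
|---|---|---|---|
| $x\log x-x$ | $(0,\infty)$ | $x$ | yes |
| $-\log x$ | $(0,\infty)$ | $1$ | yes |
| $x\log x+(1-x)\log(1-x)$ | $(0,1)$ | $x/(1-x)$ | yes |
| $x^p$, $p>1$ | $(0,\infty)$ | $p(p-1)x^p$ | yes |
| $x^2$ | $\mathbb R$ | $2$ | yes |
| $-\sqrt{1-x^2}$ | $(-1,1)$ | $(1+x)^{1/2}(1-x)^{-3/2}$ | yes |
| $e^x$ | $\mathbb R$ | $e^x$ | yes |
| $\log(1+e^x)$ | $(0,\infty)$ | $x^2e^x/(1+e^x)^2$ | no |

For a composite generator $\phi(\operatorname{Tr}\psi(\cdot))$, the divergence is a function of the spectra plus $\phi'(\operatorname{Tr}\psi(\mathbf N))\,T_{\psi'}$. When $\phi'\ge0$, a maximizer for $\psi$ is thus a maximizer for the composite. So the layered pair also maximizes every Bregman–Schatten $p$-divergence of [13] on positive spectra.

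## 5 Discussion

We first return to the role of eigenvalue gaps. Theorem 4 of [13] is interpreted there as saying that large gaps make the premium mostly separable. This interpretation does not hold uniformly over allocations.

**Corollary 1.** *Fix $\boldsymbol\Theta$ and $\tau=a\operatorname{Tr}\mathbf A>0$, and assume $0\le\mu_0\le\psi''\le\mu_1$ on $[\nu_d-\tau,\nu_1]$. Every allocation $\mathbf A\succeq0$ with this trace satisfies*

$$\Lambda_\psi\le\frac{\mu_1}2\Big(1-\frac1d\Big)\tau^2.$$

*If consecutive eigenvalues of $\boldsymbol\Theta$ differ by at least $\tau/d$, some such allocation has $\Lambda_\psi\ge\frac{\mu_0}2(1-\frac1d)\tau^2$ and a separable term at most $\mu_1\tau^2/(2d)$.*

*Proof.* The interaction term is linear in $\psi$ and nonnegative for convex $\psi$. It therefore lies between $\frac{\mu_0}2\Lambda_{x^2}$ and $\frac{\mu_1}2\Lambda_{x^2}$. Moreover,

$$\Lambda_{x^2}=\|a\mathbf A\|_F^2-\sum_i(\nu_i-\lambda_i)^2\le\tau^2-\tau^2/d.$$

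Take $\lambda_i=\nu_i-\tau/d$. Under the gap assumption there is one layer, so the layered allocation has rank one and gives equality. Taylor's formula bounds its separable term. □

For the Mahalanobis generator, interactions can thus make up a fraction $1-1/d$ of the premium, however large the gaps are.

Next, Theorem 1 upgrades to a weak majorization. For $g=1$, this is the known result recalled in the introduction.

**Corollary 2.** *In Theorem 1, assume also that $g\ge0$. For every $m\le d$, the sum of the $m$ largest eigenvalues of $(\mathbf N-\mathbf L)g(\mathbf N)$ is at most $\sum_{k\le m}J_g(\mathbb E_k)$. The layered pair gives equality for all $m$.*

*Proof.* The function $g$ is nondecreasing on $(c,\nu_1]$, being a difference quotient of a convex function. For $(u,v)$ disjoint from $\mathbb E$, partial fractions give

$$J_g(\mathbb E\cup(u,v))-J_g(\mathbb E)=(v-u)\Big(g(v)+\sum_jw_j\,g[v_j,v]\Big)\ge0.$$

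So $J_g$ is monotone on step subsets of $[c,\nu_1]$.

Let $\mathbf K=(\mathbf N-\mathbf L)^{1/2}$, let $\mathbf Q$ project onto $m$ leading eigenvectors of $\mathbf Kg(\mathbf N)\mathbf K$, and put $\mathbf L'=\mathbf N-\mathbf K\mathbf Q\mathbf K$. The sum in question is $T_g(\mathbf L',\mathbf N)$. We have $\mathbf L\preceq\mathbf L'\preceq\mathbf N$, and $\mathbf N-\mathbf L'$ has rank at most $m$. The spectral shift of $(\mathbf L',\mathbf N)$ is therefore at most $\min(\xi,m)$. Theorem 1 and the monotonicity of $J_g$ give the bound.

In the layered pair, the eigenvalues are the numbers $J_g(\mathbb E_k)$, completed by zeros. □

Theorem 1 also has a consequence in which the threshold on $g$ disappears. The *Ritz values* of $\mathbf N$ on a subspace are the eigenvalues of its compression to that subspace. Jensen's inequality bounds the compressed trace of $f(\mathbf N)$ from below in terms of them, for convex $f$. We obtain the best such bound when the spectrum of $\mathbf N$ is known too.

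**Corollary 3.** *Let $\kappa_1\ge\dots\ge\kappa_{d-r}$ be the Ritz values of a symmetric matrix $\mathbf N$ on some subspace of codimension $r$, with $1\le r<d$. Fix $c<\nu_d$, let $\boldsymbol\lambda=(\kappa_1,\dots,\kappa_{d-r},c,\dots,c)$, and let $v_{kj}$, $w_{kj}$ be the right endpoints and weights of the layer $\mathbb E_k$. If $\mathbf P$ is the orthogonal projection onto any subspace with these Ritz values, then every convex $f:\mathbb R\to\mathbb R$ satisfies*

$$\operatorname{Tr}(\mathbf Pf(\mathbf N))\ge\operatorname{Tr}f(\mathbf N)-\sum_{k=1}^r\sum_j\frac{w_{kj}}{v_{kj}-c}\,f(v_{kj}).$$

*One such subspace gives equality for all $f$.*

*Proof.* Put $\mathbf V=(\mathbf N-c\mathbf I)^{1/2}$ and $\mathbf L=c\mathbf I+\mathbf V\mathbf P\mathbf V$. Then $\mathbf L$ has spectrum $\boldsymbol\lambda$, and $\mathbf N-\mathbf L=\mathbf V(\mathbf I-\mathbf P)\mathbf V\succeq0$ has rank $r$. There are exactly $r$ layers, and each starts at $c$. Thus $\gamma_{\mathbb E_k}(c)=0$, that is,

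$$\sum_j\frac{w_{kj}}{v_{kj}-c}=1.\tag{13}$$

Constants therefore give equality, and we may assume $f(c)=0$. For $g(x)=f(x)/(x-c)$, with any value at $c$, we have $T_g=\operatorname{Tr}((\mathbf I-\mathbf P)f(\mathbf N))$. Theorem 1 gives the inequality.

Now conjugate the layered pair so that it reads $(\mathbf L_*,\mathbf N)$. By (13), the matrix $\mathbf V^{-1}(\mathbf N-\mathbf L_*)\mathbf V^{-1}$ is an orthogonal projection of rank $r$. Write it as $\mathbf I-\mathbf P_*$. Then $\mathbf L_*=c\mathbf I+\mathbf V\mathbf P_*\mathbf V$, so the range of $\mathbf P_*$ has the required Ritz values. It gives equality by Lemma 1. □

For $r=1$, the probabilities in (13) form Kerov's transition measure [6] and are forced by the spectra. For $r\ge2$ they are in general no longer forced, and the corollary identifies the extreme case.

Finally, outside the scope of Theorems 1 and 2, formula (11) can be too small by a factor linear in the dimension. Let $d=2r$, $R>1$, and

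$$\boldsymbol\nu=(R^r,\dots,R,0,\dots,0),\qquad\boldsymbol\lambda=(R^{r-1},\dots,1,-1,\dots,-1).$$

Take a generator with $\psi'(0)=0$ and $\psi'=1$ on $[1,\infty)$. By (2), the interaction term is $r$ minus the weight that $T_{\psi'}$ gives to the point $0$. The layered pair yields $1-R^{-r}$. The direct sum of the rank-one pairs of the sets $(-1,0)\cup(R^{k-1},R^k)$, for $k=1,\dots,r$, has the same spectra and yields $r(1-1/R)$. The ratio tends to $d/2$ as $R\to\infty$. Adding a sufficiently small multiple of $x^2$ makes the generator strictly convex and changes the ratio as little as desired.

## 6 Conclusion

We have computed the exact worst case of the interaction term of [13], for all spectra under the convexity condition of Theorem 1, and for all generators when the spectra interlace. In these cases no bound that uses only the two spectra can improve on (11), since the layered pair attains it. Three-dimensional examples show that the condition on the generator is sharp.

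We have not determined the maximum for general spectra when the generator violates this condition, as the dual bit entropy does. The examples above show that the extremal pair must then depend on the generator. Finding it remains open.
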